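# Value Posteriors Suffice for Near-Optimal Online Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian planners attach a posterior distribution to the value of each leaf of a search tree. Spending a search budget optimally requires much more: a model of what every future expansion may reveal, and the solution of a metalevel decision problem. We show that, when subtrees are independent, the leaf posteriors alone nearly suffice. A sampling rule that uses only these posteriors has simple regret at most $1+\eta$ times that of the Bayes-optimal $k$-expansion planner, plus $\epsilon$, after $O((Ak/\eta)^\alpha\log^2(1/\epsilon))$ expansions. Here $A$ is the number of root actions, and nothing depends on the depth or size of the tree. The exponent is $\alpha=1$ for deterministic planning, $\alpha=\log_\varphi 2\approx1.44$ for two-player games, where $\varphi$ is the golden ratio, and $\alpha=2$ when chance nodes are allowed. None of the three exponents can be lowered. We also show that accurate moments cannot replace the posteriors, while in deterministic planning tail probabilities with small relative error can, at a small additive loss.

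## 1. Introduction

An online planner expands a small part of a large tree and then commits to an action. Choosing the expansions that lead to the best commitment is the metalevel decision problem of Russell & Wefald (1991). Its exact solution is a dynamic program over all search histories, so planners rely on heuristics.

Greshler et al. (2024) proposed guiding the search with a neural network's uncertainty about leaf values. They observed large gains when the uncertainty was accurate, and proved a Bayesian regret bound for a Thompson sampling rule. That bound grows with the square root of the size of the whole tree, so it says little when the budget is far smaller than the tree. It leaves open how close value posteriors can bring a planner to the best possible use of its budget.

There is reason for doubt. Consider two leaves whose values are fair coin flips. One expansion resolves the first, while the second takes a million. The optimal planner knows which is which, but the two posteriors are identical.

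Our first contribution shows that the price of this ignorance does not depend on the tree. We give an anytime algorithm whose simple regret comes within a factor $1+\eta$ of Bayes-optimal, for every prior with independent subtrees. For deterministic planning, the setting of Greshler et al., its budget overhead is $A/\eta$ up to logarithms. The result also covers two-player games, Markov decision processes (MDPs) and stochastic games. To our knowledge, no such guarantee was known for the metalevel problem on trees.

Our second contribution is a set of lower bounds showing that the exponents $1$, $\log_\varphi2$ and $2$ in this guarantee are optimal.

Finally, we return to the questions raised by the experiments of Greshler et al. Their Thompson rule can stay a constant away from optimal at arbitrarily large budgets, but changing it at the root gives the optimal additive rate. We also identify a kind of network error that planning tolerates, and a kind that it does not.

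## 2. Near-Optimal Bayesian Online Planning

### 2.1. Bayesian Tree Search

The root of a random tree has $A\ge2$ children, called actions. Each other node $v$ has a *type*, which records what is known about it when it is generated, and a value $V_v\in[0,1]$. The types of the actions are fixed. Write $Q_a=V_a$.

A terminal type specifies the node's value, including all rewards collected on the way to it. Expanding a nonterminal node reveals its children, their types, and a *backup* function that determines $V_v$ from the children's values. Depth is bounded and all distributions have finite support. Our bounds depend on neither the depth nor the support sizes.

**Assumption (independent subtrees).** The outcome of expanding $v$ is drawn from a distribution determined by the type of $v$, independently of everything outside the subtree of $v$.

A type may encode the entire path to its node, so arbitrary dependence along a branch is allowed. The *posterior* $P_v$ is the law of $V_v$ given its type. We consider three classes of trees, with $\varphi=(1+\sqrt5)/2$.

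| Class | Backups | Exponent $\alpha$ |
|---|---|---|
| Deterministic | max | $1$ |
| Minimax | max, min | $\log_\varphi2\approx1.4404$ |
| Monotone | any nondecreasing function | $2$ |

Chance nodes are weighted averages, so the last class contains MDPs and stochastic games.

A planner that commits to action $a_T$ after at most $T$ expansions has Bayesian simple regret
$$\mathrm{Regret}(T)=\mathbb E\big[\max_aQ_a-Q_{a_T}\big].$$
Let $\mathrm{Opt}(k)$ be the least regret of any planner that knows the prior, sees the types, and makes at most $k$ expansions. Its other computation is unrestricted. In contrast, a *posterior-based planner* sees only the tree generated so far, its backups, and the posteriors of its nodes.

Let $\mathcal F_t$ be the history after $t$ iterations, including the revealed types, and let $\mathcal Z_t$ be the set of current leaves. Write $\mathbb P_t$ and $\mathbb E_t$ for conditioning on $\mathcal F_t$. Under $\mathbb P_t$ the subtrees below the leaves are independent, and $V_v\sim P_v$ for $v\in\mathcal Z_t$.

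### 2.2. Pivotal Sampling Tree Search

For a function $f$ of the leaf values, let $f^{v}$ be its value after $V_v$ is redrawn independently from $P_v$. The *influence* of leaf $v$ is
$$I_v(f)=\mathbb E_t(f-f^v)_+=\tfrac12\mathbb E_t|f-f^v|.$$
For an event $B$, put $\rho_v(B)=I_v(\mathbf 1_B)/\mathbb P_t(B)$, or $0$ if $B$ is null. This is the probability, given $B$, that redrawing leaf $v$ makes $B$ false.

The relevant events say that a threshold separates two actions:
$$B_{ij}(x)=\{Q_i>x\ge Q_j\},\qquad p_{ij}(x)=\mathbb P_t(B_{ij}(x)),$$
$$d_{ij}=\int_0^1p_{ij}(x)\,dx=\mathbb E_t(Q_i-Q_j)_+.$$

**Algorithm 1: Pivotal Sampling Tree Search (PSTS).** At each iteration $t=0,1,\dots$:

1. Choose $b\in\arg\max_a\mathbb E_tQ_a$. Then $d_{ba}\ge d_{ab}$ for every $a$.
2. Give each leaf the weight
$$w_v=\sum_{a:\,d_{ab}>0}\ \sum_{(i,j)\in\{(a,b),(b,a)\}}\frac{d_{ab}}{d_{ij}}\int_0^1p_{ij}(x)\,\rho_v(B_{ij}(x))^\alpha\,dx.\tag{1}$$
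3. Expand a leaf $z_t$ drawn with probability proportional to its weight. If all weights vanish, do nothing.

After $T$ iterations, commit to an action of largest posterior mean.

**Theorem 1.** *Fix one of the three classes and any prior in it with independent subtrees. For all $k\ge1$, $\eta\in(0,1]$ and $\epsilon\in(0,1)$, PSTS satisfies*
$$\mathrm{Regret}(T)\le(1+\eta)\,\mathrm{Opt}(k)+2\epsilon\qquad\text{whenever}\qquad T\ge9\Big(\frac{4Ak}{\eta}\Big)^{\alpha}\ln^2\frac e\epsilon .$$

The algorithm does not use $k$, $\eta$ or $\epsilon$, so the guarantee holds for all of them simultaneously. Since $\epsilon$ enters only through a logarithm, the bound remains informative when the optimal regret is very small.

The proof, in Appendix A, runs the optimal planner on the same tree. Whenever PSTS is noticeably behind, it has a substantial chance of expanding a node that the optimal planner also expands. This can happen at most $k$ times. The chance does not shrink with the number of leaves because of the following inequality.

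**Proposition 1.** *In each class, every event $B=B_{ij}(x)$ of probability $p>0$ satisfies*
$$\sum_{v\in\mathcal Z_t}\rho_v(B)^\alpha\le3\ln(e/p).$$

### 2.3. Practical Pivotal Sampling

In deterministic and minimax trees, PSTS stores two functions at each node $u$:
$$F_u(x)=\mathbb P_t(V_u\le x),\qquad N_u(x)=\sum_vI_v(\mathbf 1\{V_u>x\})^\alpha.$$
At a leaf, $N_u=(F_u(1-F_u))^\alpha$. At a max node with children $c$,
$$F_u=\prod_cF_c,\qquad N_u=\sum_c\Big(\prod_{c'\ne c}F_{c'}\Big)^\alpha N_c.\tag{2}$$
At a min node, replace each $F$ by $1-F$.

The sum of $\rho_v(B_{ij}(x))^\alpha$ is $N_i/(1-F_i)^\alpha$ over the leaves below $i$, and $N_j/F_j^\alpha$ over those below $j$. To sample from (1), draw a pair, a threshold and one of these two sides according to their total weight. Then descend, choosing each child in proportion to its term in (2).

Only the sampled path needs updating. With values on an $m$-point grid, depth $H$ and branching factor $\Delta$, an iteration takes $O(m(A+\Delta H))$ arithmetic operations. This is the same order as backing up the distributions alone. For general monotone backups we bound only the number of expansions.

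### 2.4. Thompson Sampling Below the Root

The Thompson rule in Eq. (4) of Greshler et al. selects a leaf with the posterior probability that it lies on the optimal branch. However, a leaf can matter to the decision without ever being optimal.

**Example 1.** Action 2 has known value $0.65$. Action 1 is a max node whose children have independent values $X\in\{0.1,1\}$ and $Y\in\{0,0.5\}$, both uniform. One expansion reveals $Y$. Nothing is learned about $X$ within $T$ expansions.

Both actions have mean $0.65$. Observing $Y$ moves the mean of action 1 to $0.55$ or $0.75$, so two expansions gain $0.05$. The Thompson rule never selects $Y$, since $Y<0.65$. Their Bayes-UCB rule never does either, since every quantile of $Y$ lies below the same quantile of $X$. Both rules have regret at least $\mathrm{Opt}(2)+0.05$. (Their forward-sampling routine redraws values at each level and can select $Y$, so here it differs from the Thompson rule.)

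For trees with max and chance nodes, there is a simple repair:

1. Pick a root action *uniformly*.
2. Draw one posterior sample for each leaf below it, and back up the samples.
3. Descend, following a maximizing child at max nodes and the transition probabilities at chance nodes.
4. Expand the leaf reached, unless it is terminal.

As before, commit to an action of largest posterior mean.

**Theorem 2.** *For trees with max and chance nodes and independent subtrees, this rule satisfies, for all $k,T\ge1$,*
$$\mathrm{Regret}(T)\le\mathrm{Opt}(k)+\frac{Ak}{T}.$$

### 2.5. Learned Posteriors

Suppose the planner sees only approximations $\hat P_v$ reported by a network. Let $s_v(x)$ and $\hat s_v(x)$ be the true and reported probabilities that $V_v>x$.

**Proposition 2.** *Consider deterministic trees with independent subtrees.*

*(a) Suppose $s_v/\kappa\le\hat s_v\le\kappa s_v$ at every node. At each iteration, pick an action $a$ and $x\in[0,1]$ uniformly, and select a leaf below $a$ in proportion to $\hat s_v(x)$, idling if all these vanish. Commit to the largest mean computed from the reports. Then*
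$$\mathrm{Regret}(T)\le\mathrm{Opt}(k)+\kappa^2Ak/T+2\ln\kappa.$$

*(b) For every $m\ge1$ and $\xi>0$ there is a $k$ with the following property. For every $T$ and every planner that uses only the reports, there are a prior and a network with $\mathrm{Opt}(k)=0$ and $\mathrm{Regret}(T)\ge1/16$. Yet every report has the correct first $m$ moments and total variation error at most $\xi$.*

Relative errors in the tails therefore do not accumulate across leaves. Exact means and variances, by themselves, guarantee nothing comparable.

## 3. Related Work

Russell & Wefald (1991) formulated the metalevel problem and approximated it myopically under subtree independence. Hay et al. (2012) showed that index policies need not be optimal, and left selection at internal nodes open. Baum & Smith (1997) back up value distributions and expand leaves according to their relevance at the root, and PSTS is close in spirit to their method. Tesauro et al. (2010) and Sezener & Dayan (2020) give asymptotic guarantees for Bayesian tree search. Delattre & Fournier (2017) give a step-by-step optimal rule and show that it is not globally optimal. Tuisov (2026) gives a recent account of the metalevel formulation.

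For independent arms, Guha & Munagala (2007) approximate the optimal expected reward of budgeted learning within a constant factor, which does not control the ratio of regrets. Sellke & Valiant (2026) prove that Thompson sampling is 2-competitive for the number of suboptimal pulls. Their objective differs from ours, as Example 1 illustrates. Comparing a leader with a challenger is familiar from Russo (2016).

The closest techniques come from query complexity. Lemma 1 below is the two-function inequality of O'Donnell et al. (2005). Blanc et al. (2020, 2021) used this line of inequalities to compare influence-based querying with optimal decision trees. Nadimpalli et al. (2025) treat unknown query costs by investing in proportion to influence. For a general Boolean function of $n$ uniform bits, they obtain error $O(\epsilon)$ against a benchmark of error $\epsilon$, with overhead roughly the total influence times $\epsilon^{-3}\log n$. Theorem 1 needs monotone backups, but allows growing trees and partial observations, removes the dependence on size, and is polylogarithmic in $1/\epsilon$.

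The golden-ratio fixed point of minimax trees appears in Pearl (1980). The exponent and the potential-function method in the minimax case of Proposition 1 come from Boppana's (1985) amplification bound; see also Dubiner & Zwick (1997). We give a short proof of the variant we need. The monotone case adapts the entropic proof of Chang's inequality by Impagliazzo et al. (2014).

## 4. Lower Bounds

**Theorem 3.** *Let $d\ge1$, $n=2^d$, $k\ge2d$ and $T\le Akn/4$. Fix one of the three classes, with $A=2$ in the monotone class. For every posterior-based planner there is a prior in the class, with independent subtrees, such that*
$$\mathrm{Regret}(T)-\mathrm{Opt}(k)\ge\frac19\max\Big\{n^{-1/\alpha}\,\mathrm{Opt}(k),\ \frac1n\Big\}.$$
*Nodes below the root have at most two children. In the monotone class, chance nodes alone suffice.*

Taking $\eta=n^{-1/\alpha}/18$ and $\epsilon=1/(40n)$ shows that the guarantee of Theorem 1 requires $T=\Omega(Ak/\eta^\alpha)$. For deterministic planning, Theorem 1 is thus optimal jointly in $A$, $k$ and $\eta$, up to its logarithmic factor. Because $k$ may be as small as $O(\log(1/\eta))$, the theorem fails with any smaller exponent in every class.

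Taking $T=\lfloor Akn/4\rfloor$ shows that the rate in Theorem 2 is optimal up to a constant.

## 5. Discussion

With independent subtrees, a planner needs no model of its own future search to be nearly optimal. Accurate value posteriors suffice, and the exponent of the overhead is determined by the kind of backup. This supports the premise of Greshler et al., and Proposition 2 suggests judging learned uncertainty by its tails.

Several questions remain. In the minimax and monotone classes the dependence on $\eta$ is sharp, but the dependence on $k$ lies between $k$ and $k^\alpha$. We have not shown that the factor $\ln^2(e/\epsilon)$ is necessary. Our guarantees concern a single root decision, scored by its optimal continuation value. Dependent subtrees will need additional structure, since a node of known value could then reveal the best action without its posterior giving any sign.

## Appendix A. Proofs

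Fix a deterministic planner attaining $\mathrm{Opt}(k)$, which exists by backward induction. Run it from the root on the same realized tree as our algorithm. Let $S$ be the set of nonterminal nodes it expands, and let $\hat a$ be its action. Define
$$R_t=\mathbb E_t\max_aQ_a-\max_a\mathbb E_tQ_a,\qquad r_t=\mathbb E_t\big[\max_aQ_a-Q_{\hat a}\big].$$
Then $R_t\in[0,1]$ is a supermartingale, since a maximum of martingales is a submartingale. Committing to the best posterior mean gives $\mathrm{Regret}(T)=\mathbb ER_T$. Also, $r_t$ is a nonnegative martingale with mean $\mathrm{Opt}(k)$.

For $v\in\mathcal Z_t$ put $\delta_v=\mathbb P_t(v\in S)$ and $\mu_v=\mathbb P_t(z_t=v)$. Then $\sum_v\delta_v\le k$. Since $z_t$ is drawn with fresh randomness,
$$h_t:=\mathbb P_t(z_t\in S)=\sum_v\delta_v\mu_v.$$
A node of $S$ stops being a leaf once it is selected, so $z_t\in S$ at most $k$ times. Hence, for every $s$,
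$$\mathbb E_s\sum_{t\ge s}h_t\le k.\tag{3}$$

**Lemma 1** (O'Donnell et al., 2005). *For every action $a$ and every real function $f$ of the leaf values,*
$$\mathrm{Cov}_t(\mathbf 1\{\hat a=a\},f)\le\sum_v\delta_vI_v(f).$$

*Proof.* Condition on $\mathcal F_t$. Let $\omega=(\omega_v)_{v\in\mathcal Z_t}$ be the independent subtrees below the leaves, and let $\omega'$ be an independent copy. The optimal planner learns nothing about $\omega_v$ until it expands $v$. It is therefore a decision tree on $\omega$ whose queries $v_1,\dots,v_N$ enumerate $S\cap\mathcal Z_t$.

Let $u^j$ agree with $\omega$ on $\{v_{j+1},\dots,v_N\}$ and with $\omega'$ elsewhere. Given all queried coordinates, $u^0$ has the same law as $\omega$, while $u^N=\omega'$. Thus the covariance equals
$$\mathbb E_t\big[\mathbf 1\{\hat a=a\}(f(u^0)-f(u^N))\big]\le\sum_{j\ge1}\mathbb E_t\big[\mathbf 1\{j\le N\}(f(u^{j-1})-f(u^j))_+\big].$$

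The first $j-1$ answers determine whether $j\le N$, and determine $v_j$. Given these answers, $u^{j-1}$ has the product law, because its coordinates can be filled one at a time with fresh draws. Moreover, $u^j$ is obtained from it by substituting the unused draw $\omega'_{v_j}$. So on $\{j\le N\}$ the $j$th term has conditional mean $I_{v_j}(f)$. Summing over $j$ proves the lemma. ∎

### A.1. Proof of Proposition 1

**Deterministic trees.** For $v$ below $j$ we have $\rho_v(B)=s_v(x)$, and these sum to at most
$$-\ln\prod_{v\text{ below }j}(1-s_v(x))\le\ln(1/p).$$
Redrawing a leaf $v$ below $i$ can destroy $B$ only if $v$ is the unique leaf below $i$ that exceeds $x$. These events are disjoint, so such leaves contribute at most $1$. Other leaves contribute nothing.

**Monotone trees.** The indicator $\mathbf 1_B$ is nondecreasing in the leaves below $i$ and nonincreasing in those below $j$. Put $g_v(y)=\mathbb P_t(B\mid V_v=y)$. When $V_v$ changes from $y$ to $y'$, the direction in which $\mathbf 1_B$ can change does not depend on the other leaves. With $V'_v$ an independent copy of $V_v$, it follows that
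$$I_v(\mathbf 1_B)=\mathbb E_t\big(g_v(V_v)-g_v(V'_v)\big)_+\le\mathbb E_t|g_v(V_v)-p|=2p\,\mathrm{TV}(P_v^B,P_v),$$
where $P_v^B$ is the law of $V_v$ given $B$. By Pinsker's inequality, $\rho_v(B)^2\le2\,\mathrm{KL}(P_v^B\|P_v)$. Relative entropy with respect to a product measure is superadditive, so
$$\sum_v\rho_v(B)^2\le2\,\mathrm{KL}\big(\mathbb P_t(\cdot\mid B)\,\|\,\mathbb P_t\big)=2\ln(1/p).$$

**Minimax trees.** Let $H_2$ denote binary entropy in bits. Put $q=\varphi^{-2}$, so that $1-q=\varphi^{-1}$, and put $\beta=1/H_2(q)$. Since $H_2(q)=(1+q)\log_2\varphi$, we have $\alpha=\beta(1+q)$ and $1\le\beta\le\alpha$. Define
$$\Phi_0(p)=(p(1-p))^\beta,\qquad\psi(p)=p^\alpha\ln(1/p),$$
$$\Phi(p)=\min\{\Phi_0(p),\ e\psi(p),\ e\psi(1-p)\},$$
with $\psi(0)=0$.

**Lemma 2.** *For all $x,y\in[0,1]$,*
$$y^\alpha\Phi(x)+x^\alpha\Phi(y)\le\Phi(xy).\tag{4}$$

*Proof.* Since $\Phi(0)=\Phi(1)=0$, we may assume $x,y\in(0,1)$.

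*Step 1: inequality (4) holds for $\Phi_0$.* Let $u=(1-x)/(1-xy)$ and $u'=(1-y)/(1-xy)$. Then $1-u'=yu$ and $1-u=xu'$. After division by $\Phi_0(xy)$, the claim reads $X^\beta+Y^\beta\le1$, where
$$X=u^{1-q}(1-u')^q,\qquad Y=(u')^{1-q}(1-u)^q.$$
With $w=X^\beta/(X^\beta+Y^\beta)$,
$$\log_2(X^\beta+Y^\beta)=H_2(w)+\beta\big[w\log_2X+(1-w)\log_2Y\big].\tag{5}$$

Let $W$ and $Z$ be independent bits with means $w$ and $q$. Define a conditional distribution $K$ on bits by $K(1\mid1)=u$ and $K(0\mid0)=u'$. The bracket in (5) equals $\mathbb E\log_2K(W\mid W\oplus Z)$. By Gibbs' inequality it is at most
$$-H(W\mid W\oplus Z)=H_2(w*q)-H_2(w)-H_2(q),$$
where $w*q=w(1-q)+(1-w)q$.

The convexity form of Mrs. Gerber's lemma (Wyner & Ziv, 1973) states that $z\mapsto H_2(H_2^{-1}(z)*q)$ is convex on $[0,1]$, with $H_2^{-1}$ taking values in $[0,1/2]$. Its endpoint values are $H_2(q)$ and $1$. Using symmetry under $w\mapsto1-w$, we get
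$$H_2(w*q)\le H_2(q)+(1-H_2(q))H_2(w).$$
The bracket is therefore at most $-H_2(q)H_2(w)$, and (5) is at most zero.

*Step 2: the tails.* Inequality (4) holds with equality for $\psi$. Since $\Phi\le\Phi_0$ and $\Phi\le e\psi$, we are done if $\Phi(xy)$ equals $\Phi_0(xy)$ or $e\psi(xy)$. Otherwise $s=1-xy$ satisfies
$$\Phi(xy)=e\psi(s)<\Phi_0(s)\le s(1-s)\le s\ln(1/s),$$
so $s^{\alpha-1}<1/e$. Differentiation then shows that $\psi(z)/z=z^{\alpha-1}\ln(1/z)$ is increasing on $(0,s]$. Both $1-x$ and $1-y$ lie in this interval, and hence
$$y^\alpha\psi(1-x)+x^\alpha\psi(1-y)\le\big[y(1-x)+x(1-y)\big]\frac{\psi(s)}s\le\psi(s).$$
Multiplying by $e$ gives (4). ∎

By De Morgan's laws, $B$ is an AND/OR formula in the independent bits $\mathbf 1\{V_v>x\}$ or their negations, with each bit used at most once. We may take all gates to be binary. We show by induction that any such formula $f$ with mean $p$ satisfies $\sum_vI_v(f)^\alpha\le\Phi(p)$.

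- A single literal has influence $p(1-p)$. We have $(p(1-p))^\alpha\le\Phi(p)$, because $\beta\le\alpha$ and $1-z\le\ln(1/z)$.
- At an AND gate, the influences in each subformula are multiplied by the mean of the other subformula. The inductive step is then (4).
- OR gates follow by complementation, since $I_v(1-f)=I_v(f)$ and $\Phi(1-p)=\Phi(p)$.

Thus $\sum_v\rho_v(B)^\alpha\le\Phi(p)/p^\alpha\le e\ln(1/p)$. ∎

### A.2. Proof of Theorem 1

**One iteration.** Fix $t$, and let $b$ be the action chosen in step 1. Then
$$R_t-r_t=\sum_{a\ne b}\mathbb E_t\big[\mathbf 1\{\hat a=a\}(Q_a-Q_b)\big].$$
Terms with $d_{ab}=0$ are nonpositive. For the others, define
$$f_a=(Q_a-Q_b)_+-\frac{d_{ab}}{d_{ba}}(Q_b-Q_a)_+.$$
This function has mean zero, and $f_a\ge Q_a-Q_b$ because $d_{ab}\le d_{ba}$. So the term for $a$ is at most $\mathrm{Cov}_t(\mathbf 1\{\hat a=a\},f_a)$.

Let $\nu$ be the measure over the events in (1), with density $(d_{ab}/d_{ij})p_{ij}(x)\,dx$. Thus $w_v=\int\rho_v^\alpha\,d\nu$. Since $d_{ab}\le R_t$, the mass of $\nu$ is $2\sum_ad_{ab}\le2AR_t$.

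Influence is a seminorm, and $(Q_i-Q_j)_+=\int_0^1\mathbf 1_{B_{ij}(x)}\,dx$. Lemma 1 therefore gives
$$R_t-r_t\le\sum_v\delta_v\int\rho_v\,d\nu.$$
The measure $\delta\times\nu$ has mass at most $2AkR_t$. By Hölder's inequality,
$$(R_t-r_t)_+^\alpha\le(2AkR_t)^{\alpha-1}\sum_v\delta_vw_v=(2AkR_t)^{\alpha-1}\,h_t\sum_vw_v.$$

The function $z\ln(e/z)$ is concave and increasing on $[0,1]$. Proposition 1, Jensen's inequality in $x$, and $d_{ij}\ge d_{ab}$ give
$$\sum_vw_v\le3\sum_a\sum_{(i,j)}d_{ab}\ln\frac e{d_{ij}}\le6\sum_ad_{ab}\ln\frac e{d_{ab}}\le6AR_t\ln\frac e{R_t}.$$
For $R_t>0$, the last two displays yield
$$(R_t-r_t)_+^\alpha\le3\,(2AkR_t)^\alpha\,\ln\frac e{R_t}\cdot\frac{h_t}k.\tag{6}$$

**Many iterations.** Let the algorithm run indefinitely. Put $L=\ln(e/\epsilon)$, $M=3L(4Ak/\eta)^\alpha$, and
$$\tau=\inf\{t:\ R_t\le(1+\eta)r_t\ \text{ or }\ R_t\le\epsilon\}.$$
For $t<\tau$ we have $R_t-r_t\ge\eta R_t/2$ and $\ln(e/R_t)\le L$. Then (6) gives $h_t\ge k/M$. By (3), for every $s$,
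$$\mathbb E_s(\tau-s)_+\le M.$$

Let $\ell=\lceil eM\rceil\le3M$. Markov's inequality gives $\mathbb P_s(\tau>s+\ell)\le e^{-1}\mathbf 1\{\tau>s\}$, so $\mathbb P(\tau>j\ell)\le e^{-j}$. Take $j=\lceil\ln(1/\epsilon)\rceil\le L$. Since $T\ge3ML\ge j\ell$, we have $\mathbb P(\tau>T)\le\epsilon$. By optional stopping,
$$\mathbb ER_T\le\mathbb ER_{\tau\wedge T}\le(1+\eta)\,\mathbb Er_{\tau\wedge T}+\epsilon+\mathbb P(\tau>T)\le(1+\eta)\,\mathrm{Opt}(k)+2\epsilon.\qquad∎$$

### A.3. Proof of Theorem 2

Since $\sum_a\mathbb P_t(\hat a=a)\,\mathbb E_tQ_a\le\max_a\mathbb E_tQ_a$, Lemma 1 gives
$$R_t-r_t\le\sum_a\mathrm{Cov}_t(\mathbf 1\{\hat a=a\},Q_a)\le\sum_a\sum_{v\text{ below }a}\delta_vI_v(Q_a).\tag{7}$$

For given leaf values, let $\lambda_v$ be the probability that the descent from $a$ reaches $v$. After $V_v$ is redrawn, the previous choices at max nodes remain available, and their value falls by at most $\lambda_v$. Thus $Q_a-Q_a^v\le\lambda_v$, and $I_v(Q_a)\le\mathbb E_t\lambda_v=A\mu_v$.

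By (7), $R_t-r_t\le Ah_t$. Sum over $t<T$, and use (3) and the fact that $\mathbb ER_t$ is nonincreasing. This gives $T(\mathbb ER_T-\mathrm{Opt}(k))\le Ak$. ∎

### A.4. Proof of Proposition 2

**(a)** Sums and products here range over the leaves below $a$. Put $\Lambda=\sum_us_u$. Where $\Lambda>0$ we have $F_a\le e^{-\Lambda}\le1/\Lambda$. With the convention $0/0=0$,
$$I_v(Q_a)=\int_0^1s_vF_a\,dx\le\int_0^1\frac{s_v}{\Lambda}\,dx\le\kappa^2\int_0^1\frac{\hat s_v}{\sum_u\hat s_u}\,dx=\kappa^2A\mu_v.$$
The argument of A.3 gives $\mathbb ER_T\le\mathrm{Opt}(k)+\kappa^2Ak/T$.

It remains to account for the commitment. The function $\gamma(s)=1-\prod_u(1-s_u)$ is nondecreasing and is concave along rays from the origin in the unit cube. Hence $\gamma(\hat s)\ge\gamma(s/\kappa)\ge\gamma(s)/\kappa$, and likewise with $s$ and $\hat s$ exchanged. Integrating over $x$ shows that each reported mean is within a factor $\kappa$ of the true mean. The commitment therefore loses at most $1-\kappa^{-2}\le2\ln\kappa$ more.

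**(b)** Let $U$ be uniform on distinct points $y_0,\dots,y_m\in[0,1/2]$, with Lagrange basis polynomials $\ell_0,\dots,\ell_m$. Writing $[y]$ for a point mass, put
$$G=U+\frac1n\Big([1]-\sum_i\ell_i(1)[y_i]\Big).$$
For sufficiently large $n\ge2$, this is a probability distribution within total variation $\xi$ of $U$. By Lagrange interpolation it has the same first $m$ moments as $U$. Set $k=n+1$.

Action 1 is a max node with a terminal child of value $1/2$ and $32nT$ further children, each resolved by one expansion. A set $C$ of $n$ of these children have law $G$, and the rest have law $U$. The network reports $U$ for all of them and is exact elsewhere. Then $Q_1\in\{1/2,1\}$ is determined by the children in $C$, and
$$p=\mathbb P(Q_1=1)=1-(1-1/n)^n\in[1/2,3/4].$$
Action 2 has known value $\mathbb EQ_1$. Expanding action 1 and then $C$ shows that $\mathrm{Opt}(k)=0$. Any choice independent of $Q_1$ has regret $p(1-p)/2\ge3/32$.

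Consider a reference run with the same reports, in which the values in $C$ are replaced by fresh draws from $U$. Its choice is independent of $Q_1$, and its law does not depend on $C$. By averaging, there is a set $C$ that it touches with probability at most $1/32$. The actual and reference runs agree unless this happens, so the regret is at least $3/32-1/32$. ∎

### A.5. Proof of Theorem 3

Each action heads a copy of a fixed complete binary tree of depth $d$, with backups specified below. Call the $An$ bottom nodes *candidates*. Their values are independent Bernoulli$(\theta)$ bits. In each construction, conditioning a candidate to be $1$ rather than $0$ raises its action's mean by the same amount $\pi$. All actions have the same prior mean, so observing one bit improves the best expected commitment by exactly
$$g=\theta(1-\theta)\pi.$$

Each candidate heads a path of unary nodes that reveals nothing until its last expansion reveals the bit. In the reference prior, every path needs $T+k$ expansions. In prior $\Pi_c$, the path of candidate $c$ instead needs $\ell=\lceil k/2\rceil$. Since $d+\ell\le k$, under $\Pi_c$ we have $\mathrm{Opt}(k)\le R_0-g$.

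Under the reference prior, the planner spends at least $\ell$ expansions on at most $T/\ell\le An/2$ paths. Choose a candidate $c$ for which it does so with probability at most $1/2$. Under $\Pi_c$, its observations are the same until it makes the $\ell$th expansion on that path. So it learns this bit with probability at most $1/2$, on an event independent of all the bits, and it can learn no other bit. Therefore
$$\mathrm{Regret}(T)\ge R_0-g/2\ge\mathrm{Opt}(k)+g/2.$$

It remains to choose the backups.

*Deterministic.* Use max nodes, with $(1-\theta)^n=1/2$. Then $\theta\ge1/(2n)$ and $g=\theta(1-\theta)^n\ge1/(4n)$.

*Minimax.* Take $\theta=1/\varphi$, and alternate min and max levels, starting with min at the bottom. Since $\varphi^{-2}=1-\varphi^{-1}$, each input of a min node is $1$ with probability $1/\varphi$, and each input of a max node is $0$ with probability $1/\varphi$. Hence $\pi=\varphi^{-d}=n^{-1/\alpha}$ and
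$$g=\varphi^{-3}n^{-1/\alpha}\ge\tfrac29n^{-1/\alpha}.$$

In these two cases the theorem follows from $\mathrm{Opt}(k)\le1$ and $n^{-1/\alpha}\ge1/n$.

*Chance nodes.* Use equal-weight averages, with $\theta=1/2$ and $A=2$. Then $g=1/(4n)$, while
$$\mathrm{Opt}(k)\le R_0=\tfrac12\mathbb E|Q_1-Q_2|\le n^{-1/2}.$$
Thus $g/2=1/(8n)\ge\frac18n^{-1/2}\,\mathrm{Opt}(k)$, as required. ∎
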